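\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\spn}{span}

\title{Lower bounds for stochastic proximal splitting under linear regularity and bounded sample reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When randomly sampled convex sets are linearly regular with constant $\kappa$, stochastic proximal splitting approaches their intersection at a linear rate. For a strongly convex objective over the same intersection, its guarantee drops to $\mathcal{O}(\frac{1}{\kappa k})$ in expected squared distance, even with exact gradients. We prove that this rate is optimal up to a power of $\ln(\kappa k)$, for every $\kappa<1$, once the dimension exceeds $\kappa k$ by such a power. The lower bound holds for a known, perfectly conditioned quadratic objective. It covers every randomized method that accesses i.i.d.\ sampled sets only through projections and projects onto each of them at most $r$ times, for any fixed $r$. The power of the logarithm depends on $r$ and on an upper bound $\kappa_0<1$ for $\kappa$. The proof constructs a polyhedral cone with $N$ facets and a random subfamily that keeps each facet with probability as close to one as desired, while $r$ adaptive projections activate, with high probability, only polylogarithmically many facets. With unrestricted reuse, the same instances are solved exactly by an expected $(\ln N)^{\mathcal{O}(1)}/\kappa$ projections.
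\end{abstract}

\section{Introduction}

We study the best approximation problem with sampled constraints:
\begin{align}\label{problem}
\min_{x\in\R^n}\; f(x)+\E[\mathbb{I}_{X_\xi}(x)],\qquad f(x)=\frac{\sigma}{2}\norm{x-\bar x}^2 .
\end{align}
Here $\bar x$ is given, the sets $X_\xi$ are closed and convex, and $X=\bigcap_\xi X_\xi$ is nonempty. The family is \emph{linearly regular} with constant $\kappa\in(0,1]$ if
\begin{align}\label{linreg}
\E[\dist^2(x,X_\xi)]\ge\kappa\dist^2(x,X)\qquad\forall x\in\R^n .
\end{align}

Patrascu and Irofti \cite{PI} analyze the Stochastic Splitting Proximal Gradient (SSPG) scheme for composite models that include \eqref{problem}. Under \eqref{linreg}, their main recurrence for stepsizes $\mu_k$ reads
\begin{align}
\E\norm{x^{k+1}-x^*}^2\le{}&(1-\sigma\mu_k)\E\norm{x^k-x^*}^2-\frac{\kappa}{8}\E[\dist^2(x^k,X)]\nonumber\\
&+\mu_k^2\Big(4\E\norm{\nabla f(x^*;\xi)}^2+\frac{8}{\kappa}\norm{\nabla f(x^*)}^2\Big).\label{PIrec}
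\end{align}
For $f=0$ it gives linear convergence. Otherwise the term $\norm{\nabla f(x^*)}^2/\kappa$, which survives when gradients are exact, limits the guarantee to order $1/(\kappa k)$.

There are reasons to hope that a better method could avoid this term. Every sampled set contains the solution, and by \eqref{linreg} every infeasible point is cut off with probability at least $\kappa$. Moreover, faster rates are available when a fixed list of sets can be projected onto repeatedly. We show that the term cannot be avoided, up to logarithmic factors, if each sample is used a bounded number of times.

\medskip
\noindent\textbf{Contributions}.
$(i)$ Fix $r\ge1$ and $\kappa_0<1$. For $\kappa\le\kappa_0$, we prove that any method making $k$ projections, at most $r$ onto each i.i.d.\ sampled set, has worst-case expected squared error at least
\[
\frac{G^2}{\sigma^2R},\qquad R=C(1+\kappa k)\ln^C(3+\kappa k),
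\]
in every dimension $n\ge R$. Here $G$ bounds $\norm{\nabla f(x^*)}$ and $C=C(\kappa_0,r)$ (Theorem~\ref{th:main}). SSPG, which has $r=1$, attains $G^2/(\sigma^2(1+\kappa k))$.
$(ii)$ The main step is geometric. We construct $N$ linearly independent halfspaces and a random subfamily containing each of them with any prescribed probability $p<1$ or more. For \emph{every} fixed point, the projection onto the intersection of the subfamily activates only polylogarithmically many halfspaces, with high probability (Theorem~\ref{th:sparse}).
$(iii)$ The obstruction is not a shortage of samples. If reuse is unrestricted, our hard instances are solved exactly with an expected $(\ln N)^{\mathcal{O}(1)}/\kappa$ projections (Proposition~\ref{prop:reuse}).

\subsection{Previous work}

Gradient and proximal steps combined with random projections were studied in \cite{Ned,WB,PN}, and with several constraints per step in \cite{WCLG}. Linear convergence for feasibility under \eqref{linreg} is analyzed in \cite{NRP}. For strongly convex objectives the known guarantees have order $1/k$ up to logarithms \cite{PN,PI,FANC}. The optimality statement in \cite{FANC} rests on lower bounds for unconstrained problems with noisy gradients, such as \cite{ABRW}. Those bounds say nothing about \eqref{problem}, whose objective is known.

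When there are finitely many sets and all of them are used at every iteration, accelerated $\mathcal{O}(1/k^2)$ rates hold under a constraint qualification \cite{BT,KBB}. Dual coordinate methods converge linearly under further assumptions \cite{NF}. These methods return to each set an unbounded number of times.

The closest lower bounds concern proximal oracles for finite sums \cite{WS} and expectations \cite{WWSMS}, and finite sums whose indices are hidden from the method \cite{Arj,ADJL}. Their components are finite-valued and are not tied together by a condition like \eqref{linreg}. Garber \cite{Gar} proves lower bounds for weakened projection oracles that are sparse by definition. Our projections are exact, so their sparsity has to come from the geometry of the instance. We know of no published lower bound of order $k^{-1-o(1)}$ for \eqref{problem} under \eqref{linreg}.

Several standard devices enter the proof: Assouad's sign-flipping argument \cite{Ass}, the double sampling argument for $\epsilon$-nets \cite{HW}, Maurey's sparsification \cite{Pis}, and bases of maximal volume \cite{AK}. The use of a small random perturbation to remove degeneracy follows the idea of smoothed analysis \cite{ST}.

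\medskip
\noindent\textbf{Notations}. We write $[N]=\{1,\dots,N\}$, $t_+=\max(t,0)$, and $e_j$ for the coordinate vectors of $\R^N$. Norms without a subscript are Euclidean. The projection onto a closed convex set $K$ is $\pi_K$, and $\mathbb{I}_K$ equals $0$ on $K$ and $+\infty$ elsewhere. Minima and positive parts of vectors are taken coordinatewise.

\subsection{Preliminaries}

The unique solution of \eqref{problem} is $x^*=\pi_X(\bar x)$.

\begin{assumption}\label{ass}
The data of \eqref{problem} satisfy:

\noindent$(i)$ the sets $X_\xi$ are closed and convex, have nonempty intersection, and satisfy \eqref{linreg};

\noindent$(ii)$ $\norm{\nabla f(x^*)}\le G$, that is, $\norm{\bar x-x^*}\le G/\sigma$.
\end{assumption}

We use four classical facts. In the first two, $\zeta$ is a standard Gaussian vector; see \cite[Chapters 3 and 5]{Jan}.
\begin{enumerate}
\item[(F1)] If $\phi$ is a polynomial of degree at most $d$ and $\alpha\ge2$, then $(\E|\phi(\zeta)|^\alpha)^{1/\alpha}\le\alpha^{d/2}(\E\phi(\zeta)^2)^{1/2}$.
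\item[(F2)] If a univariate polynomial $P$ has coefficients $c_l$ in the orthonormal Hermite basis and $\beta,\beta'$ are unit vectors, then $\E[P(\ip{\beta}{\zeta})P(\ip{\beta'}{\zeta})]=\sum_lc_l^2\ip{\beta}{\beta'}^l$.
\item[(F3)] (John's theorem, see \cite{Ball}.) Every convex body $Q\subset\R^D$ satisfies $c+\mathcal{E}\subseteq Q\subseteq c+D\mathcal{E}$ for some point $c$ and some centered ellipsoid $\mathcal{E}$.
\item[(F4)] A list of $H$ affine functions on $\R^l$ takes at most $(2H+1)^l$ sign vectors in $\{-,0,+\}^H$. This follows by induction on $H$, restricting to the zero set of the last function.
\end{enumerate}

\section{Stochastic projection methods with bounded reuse}

Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$. The method knows $f$, $\kappa$ and $G$. It refers to the samples by their labels $1,\dots,k$ and observes only projections.

\begin{flushleft}
\textbf{$r$-use method with $k$ calls}:\quad Repeat $k$ times:\\
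1. Choose a point $x\in\R^n$ and a label $a\in[k]$ that has been used fewer than $r$ times.\\
2. Receive $\pi_{X_{\xi_a}}(x)$.\\
Finally, output a point $\hat x\in\R^n$.
\end{flushleft}

All choices are arbitrary measurable functions of the previous replies and of an independent random seed. There is no span condition, no bound on the queries or on memory, and $\hat x$ need not be feasible. The class includes the following schemes.

\smallskip
\noindent$(i)$ For $r=1$ it contains SSPG \cite{PI}, which on \eqref{problem} becomes
\[
x^{t+1}=\pi_{X_{\xi_{t+1}}}\big(x^t-\mu_t\nabla f(x^t)\big).
\]
It also contains its variants with momentum, averaged minibatches of projections, or stored cutting planes.

\noindent$(ii)$ For $r=2$ it contains extragradient and recursive variance reduction schemes that evaluate one sample at two points.

\noindent$(iii)$ For general $r$ it contains $r$ passes of a Dykstra-type or primal-dual method over stored samples.

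\smallskip
The following sharpening of \eqref{PIrec} for quadratic $f$ is our benchmark.

\begin{lemma}\label{lem:upper}
Let Assumption~\ref{ass} hold with $\kappa<1$. Then SSPG with $x^0=\bar x$ and $\mu_t=\frac{\kappa}{\sigma(1+\kappa t)}$ satisfies
\[
\E\norm{x^k-x^*}^2\le\frac{G^2}{\sigma^2}\cdot\frac{1-\kappa}{1-\kappa+\kappa k}\le\frac{G^2}{\sigma^2(1+\kappa k)}.
\]
\end{lemma}

\begin{proof}
We may take $\sigma=1$. Put $v=\bar x-x^*$ and $y=(1-\mu_t)x^t+\mu_t\bar x$. Since $v$ is normal to $X$ at $x^*$, we have $\ip{v}{y-x^*}\le\norm{v}\dist(y,X)$. Firm nonexpansiveness and \eqref{linreg} give
\begin{align*}
\E[\norm{x^{t+1}-x^*}^2\mid x^t]&\le\norm{y-x^*}^2-\kappa\dist^2(y,X)\\
&=(1-\mu_t)^2\norm{x^t-x^*}^2+2\mu_t\ip{v}{y-x^*}-\mu_t^2\norm{v}^2-\kappa\dist^2(y,X)\\
&\le(1-\mu_t)^2\norm{x^t-x^*}^2+\mu_t^2V,
\end{align*}
where $V=G^2(1/\kappa-1)$. As $\mu_t=1/(t+1/\kappa)$, induction yields $\E\norm{x^t-x^*}^2\le V/(t+1/\kappa-1)$.
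\end{proof}

\section{Lower complexity bounds in expectation}

Our sets are cut out by normals of the form
\begin{align}\label{normals}
a_j=(o_j,\,u_j,\,\eps_je_j),\qquad j\in[N],\quad\eps\in\{\pm1\}^N,
\end{align}
where $o_j$ and $u_j$ lie in two Euclidean spaces. Only the signs $\eps$ will be hidden from the method. For $S\subseteq[N]$ let $K_S=\{x:\ip{a_j}{x}\le0\ \ \forall j\in S\}$ and $\pi_S=\pi_{K_S}$. The normals are linearly independent, so there is a unique $\lambda\ge0$ supported on $S$ with
\begin{align}\label{kkt}
\pi_S(x)=x-\sum_j\lambda_ja_j,\qquad\lambda_j\ip{a_j}{\pi_S(x)}=0\quad\forall j.
\end{align}
We call $\act_S(x)=\{j:\lambda_j>0\}$ the \emph{active set}. By \eqref{kkt},
\begin{align}\label{inactive}
\pi_S(x)=\pi_{S'}(x)\qquad\text{whenever }\act_S(x)\subseteq S'\subseteq S .
\end{align}

We want active sets to be small although $S$ is large. First, we correlate the members of $S$ so that a projection with a large active set must move the $u$-block in an unpredictable direction. Second, we perturb the $u_j$ so that few constraints can be nearly tied along an unpredictable direction.

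\subsection{A correlated sample of constraints}

Fix $p\in(0,1)$ and $B\ge1$. Let $Z$ be a standard normal variable. For even $d$ put
\[
P(t)=\frac{\E Z^d-t^d}{\sqrt{\operatorname{Var}Z^d}},\qquad\gamma=\frac{P(0)}2>0 .
\]
Then $P(Z)$ has mean $0$ and variance $1$, and $P(t)\ge\gamma$ exactly when $|t|\le(\E Z^d/2)^{1/d}$. This threshold tends to infinity with $d$, so we can fix an even $d\ge2$ with $\PP(P(Z)\ge\gamma)>p$.

Let $L$ be an integer with $2\le N\le e^L$. Until the end of Section~\ref{sec:sparse}, and in the Appendix, $L$ is assumed larger than a constant depending only on $p$ and $B$. Put
\[
q=L^3,\qquad h=L^{10d},\qquad\rho=h^{-2},\qquad D_0=4L\rho^{-2},\qquad D=\binom{D_0+d}{d}-1 .
\]
Thus $4Lh^4\le D\le L^{\mathcal{O}(d^2)}$.

Two independent uniform vectors in $\{\pm D_0^{-1/2}\}^{D_0}$ have inner product larger than $\rho$ in absolute value with probability at most $2e^{-2L}$, by Hoeffding's inequality. Hence there are unit vectors $\beta_1,\dots,\beta_N\in\R^{D_0}$ with $|\ip{\beta_i}{\beta_j}|\le\rho$ for $i\ne j$.

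Identify $\R^D$ with the space of polynomials on $\R^{D_0}$ of degree at most $d$ and Gaussian mean zero, with the Gaussian $L^2$ inner product. Let $v_j\in\R^D$ be the polynomial $P(\ip{\beta_j}{\cdot})$. Let $s\in\R^D$ be the random vector representing evaluation at a standard Gaussian point $\zeta$, so that $\ip{s}{\phi}=\phi(\zeta)$. By (F2),
\begin{align}\label{incoh}
\norm{v_j}=1,\qquad|\ip{v_i}{v_j}|\le\rho\quad(i\ne j).
\end{align}
Applying (F1) to an orthonormal basis of a subspace $V$, and then Minkowski's inequality, gives
\begin{align}\label{moment}
(\E\norm{\pi_V(s)}^\alpha)^{1/\alpha}\le\alpha^{d/2}\sqrt{\dim V}\qquad(\alpha\ge2).
\end{align}

Call $s$ \emph{typical} if $\norm{s}\le L^d\sqrt D$ and $\max_j|\ip{s}{v_j}|\le L^d$. By \eqref{moment} with $\alpha=L$, this fails with probability at most $(N+1)L^{-dL/2}$, which tends to zero. Define
\begin{align}\label{sample}
S=\{j:\ip{s}{v_j}\ge\gamma\}\ \text{ if $s$ is typical},\qquad S=\emptyset\ \text{ otherwise}.
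\end{align}
Then $\PP(j\in S)\ge p$ for every $j$. For points $g_1,\dots,g_N$ in the unit ball of $\R^D$, set
\[
u_j=v_j+g_j/D,\qquad U\lambda=\sum_j\lambda_ju_j .
\]
We call the vectors $u_j$, together with the law of $S$, a \emph{layer} with parameter $L$.

If $\lambda\in\R^N_+$ has more than $h$ nonzero coordinates, its \emph{scale} is the number $\tau(\lambda)>0$ determined by
\begin{align}\label{scale}
\sum_j\min\{\lambda_j,\tau(\lambda)/h\}=\tau(\lambda).
\end{align}
It is well defined because $\tau\mapsto\sum_j\min\{\lambda_j/\tau,1/h\}$ is continuous, starts at a constant larger than $1$, and then decreases strictly to $0$. The next lemma is the unpredictability statement. It is proved in the Appendix.

\begin{lemma}\label{lem:escape}
Fix any $g_1,\dots,g_N$ in the unit ball and a subspace $W\subseteq\R^D$ with $\dim W\le2q$. With probability at least $1-e^{-L^5}$ over $S$, every $\lambda\ge0$ supported on $S$ with more than $h$ nonzero coordinates satisfies
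\[
\dist(U\lambda,W)>\tau(\lambda)/D .
\]
\end{lemma}

\subsection{Projections with few active constraints}\label{sec:sparse}

Let $\nu$ be the uniform probability measure on the unit ball of $\R^D$. We first show that few points of a polyhedron are close to many independent facets.

\begin{lemma}\label{lem:ridge}
Let $\phi_1,\dots,\phi_b$ be affine functions on $\R^D$. Suppose that for every subspace $W$ with $\dim W\le q$, at most $q+1$ indices $t$ satisfy $\dist(\nabla\phi_t,W)<4D^3$. Let $Y$ be the set of points $g$ of the unit ball such that $\phi_t(g)\le1$ for all $t$ and $\phi_t(g)>0$ for at least $q+2$ indices $t$. Then, for every integer $l\ge1$,
\[
\nu(Y)\le2^{-l}+l\,b^{l}\,2^{-q}.
\]
\end{lemma}

\begin{proof}
Let $Q_0$ be the part of the ball where all $\phi_t\le1$. We claim that if $Q\subseteq Q_0$ is convex and $\nu(Q)>2^{-q}$, then $Q\cap Y$ is covered by at most $b$ convex subsets of $Q_0$ of total measure at most $\nu(Q)/2$.

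We may assume that $Q$ is closed. Take $c$ and $\mathcal{E}$ from (F3). Let $W$ be spanned by the semiaxes of $\mathcal{E}$ shorter than $1/(2D^2)$, and put $i=\dim W$. Along each of these axes $Q$ has width at most $1/D$. The volumes $\omega_j$ of the $j$-dimensional unit balls satisfy $\omega_{j-1}/\omega_j\le j/2$, as one sees by inscribing a double cone. Hence
\[
\nu(Q)\le D^{-i}\omega_{D-i}/\omega_D\le2^{-i},
\]
and so $i<q$.

Call $t$ \emph{steep} if $\dist(\nabla\phi_t,W)\ge4D^3$. The set $Q$ contains the ball of radius $1/(2D^2)$ about $c$ in $c+W^\perp$, and $\phi_t\le1$ on $Q$. Thus $\phi_t(c)\le1-2D$ for steep $t$. It follows that all steep $\phi_t$ are nonpositive on
\[
Q'=\Big(1-\frac1{2D}\Big)Q+\frac{c}{2D}\subseteq Q,\qquad\text{where}\quad\nu(Q')=\Big(1-\frac1{2D}\Big)^D\nu(Q)\ge\frac{\nu(Q)}2 .
\]
At most $q+1$ indices are not steep, so at each point of $Q\cap Y$ some steep $\phi_t$ is positive. For steep $t$, the sets
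\[
\{g\in Q:\ \phi_t(g)>0,\ \ \phi_{t'}(g)\le0\text{ for all steep }t'<t\}
\]
are convex, disjoint and contained in $Q\setminus Q'$, and they cover $Q\cap Y$. This proves the claim.

Apply the claim for $l$ generations starting from $Q_0$, setting aside each piece of measure at most $2^{-q}$. At most $l\,b^l$ pieces are set aside, and the last generation has total measure at most $2^{-l}$.
\end{proof}

In the next theorem the point $x$ may depend on all the normals, including the perturbations $g_j$. This uniformity is what will allow repeated queries to one sample.

\begin{theorem}\label{th:sparse}
Let $L$ be sufficiently large in terms of $p$ and $B$, and let $2\le N\le e^L$. Fix vectors $o_1,\dots,o_N$ of norm at most $B$, in any dimension, and draw $g_1,\dots,g_N$ independently from $\nu$. With probability at least $1-1/L$, the normals \eqref{normals} have the following property. For all signs $\eps$, all $T\subseteq[N]$ and all points $x$, the sample \eqref{sample} satisfies
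\begin{align}\label{sparse}
\PP_S\big(|\act_{S\cap T}(x)|>D^{15}\big)\le e^{-L}.
\end{align}
\end{theorem}

\begin{proof}
We define an unlikely event for $g=(g_1,\dots,g_N)$ and then show that any failure of \eqref{sparse} implies it.

\smallskip
\noindent\emph{Step 1: certificates.} A \emph{certificate} of length $b\le e^{2L}$ is a list $\theta=(s_t,w_t,\eta_t,\Delta_t)_{t\in[b]}$ with the following properties. We have $s_t,w_t\in\R^D$ and $\Delta_t>0$, the vector $\eta_t\in\R^N$ has at most $2D^{13}$ nonzero coordinates, and
\begin{align}\label{indep}
\dist\big(w_t,\spn\{w_i:i\in I\}\big)>D^5\Delta_t\qquad\text{whenever }t\notin I,\ |I|\le q+1 .
\end{align}
Define affine functions of $y\in\R^D$ by
\[
\psi_{tj}(y)=\ip{v_j+y/D}{w_t}-\Big\langle o_j,\sum_i\eta_{ti}o_i\Big\rangle .
\]
Let $Y_j(\theta)$ be the set of $y$ in the unit ball for which there is $t_0\in[b]$ such that, among the indices $t$ with $\ip{s_t}{v_j}\ge\gamma$ and $\Delta_t\ge\Delta_{t_0}$,
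\begin{align}\label{tie}
\begin{aligned}
\psi_{tj}(y)-\psi_{t_0j}(y)&\le3\Delta_t&&\text{for all of them},\\
\psi_{tj}(y)-\psi_{t_0j}(y)&>-3\Delta_t&&\text{for at least $q+2$ of them}.
\end{aligned}
\end{align}
These sets do not depend on $g$. We claim that
\begin{align}\label{small}
\nu(Y_j(\theta))\le\frac1{2N}.
\end{align}

Fix $t_0$ and put $\phi_t=(\psi_{tj}-\psi_{t_0j}+3\Delta_t)/(6\Delta_t)$ for the indices in question. Then $\nabla\phi_t=(w_t-w_{t_0})/(6D\Delta_t)$. Suppose that $q+2$ of these gradients lie within $4D^3$ of a subspace $W$ with $\dim W\le q$. The corresponding vectors $w_t/\Delta_t$ then lie within $24D^4$ of $W+\R w_{t_0}$, and their projections onto this subspace are linearly dependent. Normalize a dependence so that its largest coefficient has absolute value $1$. This puts one of the vectors $w_t/\Delta_t$ within $24(q+2)D^4\le D^5$ of the span of the other $q+1$, contradicting \eqref{indep}.

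So Lemma~\ref{lem:ridge} applies. Taking $l=6L$ and summing over $t_0$ gives
\[
\nu(Y_j(\theta))\le e^{2L}\big(2^{-6L}+6Le^{12L^2}2^{-L^3}\big)\le e^{-L}/2,
\]
which proves \eqref{small}.

\smallskip
\noindent\emph{Step 2: no certificate captures many perturbations.} Let $\mathcal{A}_b$ be the event that some certificate of length $b$ has $g_j\in Y_j(\theta)$ for at least $bD^{14}$ indices $j$. Let $g'$ be an independent copy of $g$. Let $\mathcal{A}'_b$ be the event that some certificate has this property and also $g'_j\notin Y_j(\theta)$ for all $j$. Both events are semialgebraic, hence measurable. By \eqref{small}, $\PP(\mathcal{A}'_b)\ge\PP(\mathcal{A}_b)/2$.

Fix $g$ and $g'$, and count the possible patterns of the $2N$ memberships $g_j\in Y_j(\theta)$, $g'_j\in Y_j(\theta)$. The supports of the $\eta_t$ can be chosen in at most $(N+1)^{2bD^{13}}$ ways. Given the supports, $\theta$ has at most $3bD^{13}$ real parameters. The pattern is determined by the signs of
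\[
\ip{s_t}{v_j}-\gamma,\qquad\Delta_t-\Delta_{t'},\qquad\psi_{tj}(y)-\psi_{t'j}(y)\pm3\Delta_t\quad(y\in\{g_j,g_j'\}).
\]
These are at most $6Nb^2\le6e^{5L}$ affine functions of the parameters. By (F4), the total number of patterns is at most $\exp(22LbD^{13})\le2^{bD^{14}/2}$.

Now exchange $g_j$ and $g_j'$ with probability $1/2$, independently for each $j$. This preserves the joint law. A given pattern can witness $\mathcal{A}'_b$ only if at least $bD^{14}$ pairs have exactly one member in $Y_j(\theta)$ and that member comes first in all of them. This has probability at most $2^{-bD^{14}}$. Therefore
\[
\PP\Big(\bigcup_b\mathcal{A}_b\Big)\le2\sum_{b\ge1}2^{-bD^{14}/2}\le\frac1L .
\]

\smallskip
\noindent\emph{Step 3: sampling from a failure of \eqref{sparse}.} Fix $g$, and suppose that \eqref{sparse} fails for some $\eps$, $T$ and $x=(x_o,w,z)$, split as in \eqref{normals}. Let $\mathbb{Q}$ be the law of $s$ conditioned on $|\act_{S\cap T}(x)|>D^{15}$. Then $\mathbb{Q}\le e^L\PP$, and $s$ is typical under $\mathbb{Q}$.

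Let $\lambda$ be the multiplier of $\pi_{S\cap T}(x)$, and put $\Delta=\tau(\lambda)/D^6$. By \eqref{scale} and $h\le D^6$, at most $D^6$ coordinates of $\lambda$ exceed $\Delta$. So the numbers $F_j=\mathbb{Q}(\lambda_j>0)$ and $H_j=\mathbb{Q}(\lambda_j>\Delta)$ satisfy
\[
\sum_jF_j>D^{15},\qquad\sum_jH_j\le D^6 .
\]
Discard the indices with $F_j<1/N$ or $H_j>F_j/D$. They contribute at most $1+D^7\le D^{15}/2$ to the first sum. The other indices fall into at most $2L$ dyadic classes according to $F_j$. Hence there are a negative integer power of two $\delta\ge1/(2N)$ and a set $J\subseteq T$ with
\[
|J|\ge\frac{D^{15}}{8L\delta},\qquad\delta<F_j\le2\delta\quad\text{and}\quad H_j\le\frac{2\delta}{D}\quad\forall j\in J .
\]

Put $b=4q/\delta\le8qN\le e^{2L}$ and draw $s_1,\dots,s_b$ independently from $\mathbb{Q}$. Let $\lambda_t$ and $\Delta_t$ be the associated quantities, and let $w_t=w-U\lambda_t$ be the middle block of the $t$-th projection.

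Call $j\in J$ \emph{good} if $\lambda_{tj}\le\Delta_t$ for all $t$ and $\lambda_{tj}>0$ for at least $q+2$ indices $t$. The first condition fails with probability at most $bH_j\le8q/D$. The count in the second condition is binomial with mean larger than $4q$, so by Chebyshev's inequality it fails with probability at most $1/q$. These two bounds add up to at most $1/8$. By Markov's inequality, with probability at least $3/4$ the number of good indices is at least
\[
\frac{|J|}2\ge\frac{bD^{15}}{64Lq}\ge bD^{14}.
\]

Next fix $t$ and a set $I\not\ni t$ with $|I|=q+1$, and condition on the draws indexed by $I$. Apply Lemma~\ref{lem:escape} to $W=\spn(\{w\}\cup\{w_i:i\in I\})$. Except with probability $e^{L-L^5}$,
\[
\dist(w_t,\spn\{w_i:i\in I\})\ge\dist(U\lambda_t,W)>\tau(\lambda_t)/D=D^5\Delta_t .
\]
Thus \eqref{indep} fails with probability at most $b^{q+2}e^{L-L^5}<1/4$. Fix an outcome that satisfies \eqref{indep} and has at least $bD^{14}$ good indices.

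\smallskip
\noindent\emph{Step 4: this outcome gives $\mathcal{A}_b$.} With $\tau=\tau(\lambda_t)$, write
\[
\lambda_t=(\lambda_t-\tau/h)_++\min\{\lambda_t,\tau/h\}.
\]
The first term has at most $h$ nonzero coordinates, and the second is $\tau$ times a probability vector. Replace that probability vector by the empirical distribution of $D^{13}$ independent draws from it. The mean squared change in the corresponding average of the $o_i$ is at most $B^2D^{-13}$. Hence some $\eta_t$ with at most $2D^{13}$ nonzero coordinates satisfies
\begin{align}\label{maurey}
\Big|\Big\langle o_j,\sum_i(\lambda_{ti}-\eta_{ti})o_i\Big\rangle\Big|\le B^2\tau D^{-13/2}\le\Delta_t\qquad\forall j.
\end{align}
This completes a certificate $\theta$.

Put $c_j=\ip{o_j}{x_o}+\eps_jz_j$, which does not depend on $t$, and
\[
\ell_{tj}=c_j+\ip{u_j}{w_t}-\Big\langle o_j,\sum_i\lambda_{ti}o_i\Big\rangle .
\]
The inner product of $a_j$ with the $t$-th projection equals $\ell_{tj}-\lambda_{tj}$. So feasibility and \eqref{kkt} give $\lambda_{tj}=(\ell_{tj})_+$ whenever $j\in T$ and $\ip{s_t}{v_j}\ge\gamma$. Also, by \eqref{maurey},
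\[
|\ell_{tj}-c_j-\psi_{tj}(g_j)|\le\Delta_t .
\]

Let $j$ be good. Then $c_j+\psi_{tj}(g_j)\le2\Delta_t$ whenever $\ip{s_t}{v_j}\ge\gamma$, and $c_j+\psi_{tj}(g_j)>-\Delta_t$ whenever $\lambda_{tj}>0$. Among the indices with $\lambda_{tj}>0$, choose $t_0$ with the smallest $\Delta_t$. Subtracting the two bounds for $t_0$ eliminates $c_j$ and gives \eqref{tie} at $y=g_j$. So $g_j\in Y_j(\theta)$ for every good $j$, and $\mathcal{A}_b$ occurs. Together with Step 2, this proves the theorem.
\end{proof}

\subsection{The hard instances}

A reply may disclose enough about one layer to defeat it at the next query. We therefore stack $r$ layers, each large enough to withstand all possible replies to the earlier queries.

Fix $\kappa_0\in(0,1)$ and $r\ge1$. From now on constants depend only on $\kappa_0$ and $r$. Put $p=\kappa_0^{1/(2r)}$, and choose $A\ge1$ such that $B^2=A^2+4r+1$ satisfies $A^2/B^2\ge\sqrt{\kappa_0}$. For large $N$, define recursively
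\[
L_i=2\lceil\ln N\rceil(1+m_1+\dots+m_{i-1}),\qquad m_i=D_i^{15}\qquad(i\in[r]),
\]
where $D_i$ is the dimension of a layer with parameter $L_i$. All these numbers are $(\ln N)^{\mathcal{O}(1)}$. Take $r$ layers with these parameters and independent perturbations, and set
\[
a_j=\big(A,\,u_j^{(1)},\dots,u_j^{(r)},\,\eps_je_j\big),\qquad\text{so that }\norm{a_j}\le B .
\]

Theorem~\ref{th:sparse} applies to layer $i$ conditionally on the other perturbations, with $o_j$ consisting of $A$ and the blocks of the other layers. Since $\sum_i1/L_i<1$, some choice of the perturbations makes \eqref{sparse} hold for all $r$ layers. We fix this choice, and the method may know it.

Let $0<\kappa\le\kappa_0$. With probability $\kappa/\kappa_0$ the sample is \emph{live} and $\xi=S^{(1)}\cap\dots\cap S^{(r)}$, where the $S^{(i)}$ are independent samples \eqref{sample} of the layers. Otherwise $\xi=\emptyset$. Put $X_\xi=K_\xi$ and
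\[
\bar x=\Big(A+\frac1{AN},\ \frac1N\sum_ju_j^{(1)},\dots,\frac1N\sum_ju_j^{(r)},\ 0\Big).
\]
This defines one instance for each $\eps$, all with the same $\bar x$.

\begin{lemma}\label{lem:inst}
Each instance satisfies \eqref{linreg}, with $X=K_{[N]}$. Its solution is $x^*=(\frac1{AN},0,\dots,0,-\frac{\eps}{N})$, and $\norm{\bar x-x^*}\le B$.
\end{lemma}

\begin{proof}
Every $j$ has $\PP(j\in\xi)\ge p^r\kappa/\kappa_0=\kappa/\sqrt{\kappa_0}$, so $X=K_{[N]}$. Let $x\notin X$, and let $j$ maximize $\ip{a_j}{x}$. Lowering the first coordinate of $x$ by $\ip{a_j}{x}/A$ gives a point of $X$. If $j\in\xi$, then
\[
\dist(x,X_\xi)\ge\frac{\ip{a_j}{x}}B\ge\frac AB\dist(x,X).
\]
Squaring and averaging proves \eqref{linreg}. The stated point $x^*$ satisfies $\ip{a_j}{x^*}=0$ for all $j$ and $\bar x-x^*=\frac1N\sum_ja_j$. These are the optimality conditions, and they also give the norm bound.
\end{proof}

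\begin{lemma}\label{lem:count}
There are constants $C_1,N_0$ such that, for $N\ge N_0$, every $\eps$ and every $r$-use method with $k$ calls, the union $\mathcal{J}$ of the active sets of all calls satisfies
\[
\E|\mathcal{J}|\le\kappa k(\ln N)^{C_1}.
\]
\end{lemma}

\begin{proof}
Consider a live sample $\xi$. Condition on its layers other than $i$, and apply \eqref{sparse} with $T$ equal to their intersection. For every fixed $x$ this gives
\begin{align}\label{level}
\PP\big(|\act_\xi(x)|>m_i\ \big|\ \text{live}\big)\le e^{-L_i}\qquad(i\in[r]).
\end{align}

Fix a label $a$, the seed and all samples other than $\xi_a$, and condition on $\xi_a$ being live. Let $I_1,I_2,\dots$ be the active sets of the successive calls to label $a$. By \eqref{inactive}, a reply is determined by its query and its active set. By induction, the $i$-th query to label $a$, if there is one, is a fixed function of $(I_1,\dots,I_{i-1})$. This holds however the calls to different labels are interleaved.

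There are at most $(N+1)^{m_1+\dots+m_{i-1}}$ sequences with $|I_l|\le m_l$ for all $l<i$. Apply \eqref{level} to the query attached to each of them. The probability that $i$ is the first index with $|I_i|>m_i$ is then at most
\[
(N+1)^{m_1+\dots+m_{i-1}}e^{-L_i}\le N^{-2}.
\]
So a live sample contributes at most $m_1+\dots+m_r+r/N$ indices to $\mathcal{J}$ in expectation. A sample that is not live contributes none. Summing over the $k$ labels, each live with probability $\kappa/\kappa_0$, proves the lemma.
\end{proof}

\begin{theorem}\label{th:main}
For every $\kappa_0\in(0,1)$ and integer $r\ge1$ there is a constant $C$ with the following property. Let $0<\kappa\le\kappa_0$, $k\ge1$, $\sigma,G>0$, and
\[
n\ge R:=C(1+\kappa k)\ln^C(3+\kappa k).
\]
Then there is a finite family of instances of \eqref{problem} in $\R^n$, satisfying Assumption~\ref{ass} and sharing the same objective, such that every $r$-use method with $k$ calls has
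\[
\E\norm{\hat x-x^*}^2\ge\frac{G^2}{\sigma^2R}
\]
on at least one of them. In each instance the sets $X_\xi$ are finitely many polyhedral cones with a common interior point.
\end{theorem}

\begin{proof}
Take $N=\lceil C_2(1+\kappa k)\ln^{C_1}(3+\kappa k)\rceil$. Then $\ln N\le(\ln(2C_2)+1+C_1)\ln(3+\kappa k)$. For a large constant $C_2$ we therefore have $N\ge N_0$ and $\kappa k(\ln N)^{C_1}\le N/4$. Draw $\eps$ uniformly, independently of the samples and the seed. By Lemma~\ref{lem:count}, $\E|\mathcal{J}|\le N/4$.

Fix $j$ and compare two runs with the same seed and samples, one with $\eps$ and one with the sign $\eps_j$ reversed. Let $\mathcal{U}_j$ be the event that $j$ is never active in either run. This event is invariant under reversing $\eps_j$, and $\PP(\mathcal{U}_j)\ge1-2\PP(j\in\mathcal{J})$.

On $\mathcal{U}_j$, by \eqref{inactive}, a query $x$ to label $a$ is answered in both runs by $\pi_{\xi_a\setminus\{j\}}(x)$, which does not involve $\eps_j$. By induction the two runs coincide, and so do their outputs. By Lemma~\ref{lem:inst}, the $j$-th coordinate of the last block of $x^*$ is $1/N$ in one run and $-1/N$ in the other. The squared error in this coordinate, averaged over the two runs, is at least $N^{-2}$. Summing over $j$,
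\begin{align}\label{assouad}
\E\norm{\hat x-x^*}^2\ge\frac1{N^2}\sum_j\PP(\mathcal{U}_j)\ge\frac{N-2\E|\mathcal{J}|}{N^2}\ge\frac1{2N}.
\end{align}
Some $\eps$ attains at least this average.

Finally, multiply $\bar x$ by $G/(\sigma B)$. Since $X$ is a cone, $x^*$ is multiplied by the same factor. Assumption~\ref{ass}$(ii)$ now holds, and \eqref{assouad} becomes $G^2/(2\sigma^2B^2N)$. The dimension is $1+\sum_iD_i+N=\mathcal{O}(N)$. Any larger dimension is reached by appending zeros to $\bar x$ and to the normals, which does not change the multipliers. Choosing $C$ large completes the proof.
\end{proof}

\begin{corollary}
Let $\kappa_0,r,\kappa,k,n$ and $C$ be as in Theorem~\ref{th:main}. Let $\mathcal{R}$ be the smallest worst-case value of $\E\norm{\hat x-x^*}^2$ over $r$-use methods with $k$ calls, for problems \eqref{problem} in $\R^n$ satisfying Assumption~\ref{ass}. Then
\[
\frac{1}{C\ln^C(3+\kappa k)}\cdot\frac{G^2}{\sigma^2(1+\kappa k)}\ \le\ \mathcal{R}\ \le\ \frac{G^2}{\sigma^2(1+\kappa k)} .
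\]
In particular, for fixed $\kappa<1$, $r$ and $\delta>0$, no $r$-use method has a dimension-free $\mathcal{O}(k^{-1-\delta})$ guarantee.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:main} and Lemma~\ref{lem:upper}.
\end{proof}

\begin{remark}
The condition $\kappa<1$ is necessary. For $\kappa=1$, the recurrence in the proof of Lemma~\ref{lem:upper} has $V=0$, and one step with $\mu_0=1/\sigma$ returns $x^*$. The lower bound also carries over to every larger problem class that contains \eqref{problem} and is accessed through the same oracle, such as the constrained strongly convex models of \cite{PI}.
\end{remark}

\section{Application to sample reuse}

The hard instances also show how much unrestricted reuse can gain. With a suitable multiple of $N/(\kappa(\ln N)^{C_1})$ calls, an $r$-use method still has error at least $1/(2N)$, by \eqref{assouad}. This is half the error obtained with no calls at all, by guessing zero for the last block. Without the restriction, polylogarithmically many calls per sample give the exact solution.

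\begin{proposition}\label{prop:reuse}
Consider the instances of Lemma~\ref{lem:inst}, built for given $\kappa_0$ and $r$. A method with no limit on the number of uses of a sample finds $x^*$ exactly with an expected number of projections at most $(\ln N)^{C_3}/\kappa$, where $C_3=C_3(\kappa_0,r)$.
\end{proposition}

\begin{proof}
In this proof let $u_j=(u_j^{(1)},\dots,u_j^{(r)})$, $U\lambda=\sum_j\lambda_ju_j$ and $D=\sum_iD_i$. Fix a sample $\xi$ and define $\varphi(w)=\norm{\pi_\xi(A,w,0)}^2$ on $\R^D$. This is the squared distance from $(A,w,0)$ to the polar cone of $K_\xi$. Hence $\varphi$ is convex, one projection gives its value and gradient, and
\[
\varphi(w)=\min\Big\{A^2\Big(1-\sum_j\lambda_j\Big)^2+\norm{w-U\lambda}^2+\norm{\lambda}^2:\ \lambda\ge0\text{ supported on }\xi\Big\}.
\]
The minimum is attained at the multiplier $\lambda(w)$ of the projection.

Minimize the quadratic in braces jointly over $w$ and all $\lambda$ supported on $\xi$. The minimizer is
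\[
\lambda^\circ_j=\frac{A^2}{1+A^2|\xi|}\ge\frac1{2N}\quad(j\in\xi),\qquad w^\circ=U\lambda^\circ,\qquad\text{with }\norm{w^\circ}\le B .
\]
Expanding the quadratic at this point gives $\varphi(w)-\varphi(w^\circ)\ge\norm{\lambda(w)-\lambda^\circ}^2$.

On the ball of radius $B$ we have $0\le\varphi\le2B^2$. After $t$ evaluations, the ellipsoid method on this ball has gap at most $4B^2\exp(-t/(2D^2))$ \cite[Theorem 2.4]{Bub}. So $\mathcal{O}(D^2\ln N)$ projections produce a point $w$ with gap less than $1/(4N^2)$. At this point $\lambda_j(w)>0$ for every $j\in\xi$. The last block of the projection is $(-\eps_j\lambda_j(w))_j$, and it reveals $\eps_j$ for all $j\in\xi$.

Repeat with new samples until all signs are known, and output the point in Lemma~\ref{lem:inst}. Since $\PP(j\in\xi)\ge\kappa$, more than $t$ samples are needed with probability at most $Ne^{-\kappa t}$. The expected number of projections is therefore $\mathcal{O}(D^2\ln^2N/\kappa)$.
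\end{proof}

\section{Conclusion}

In high dimension, the gap in \cite{PI} between the linear rate for feasibility and the rate $1/(\kappa k)$ for strongly convex optimization is forced by the sampled projection oracle. Up to logarithmic factors, it persists with a known objective, with any regularity constant below one, and with any fixed number of projections per sample.

Our exponent $C$ is large and grows exponentially with $r$, and we do not know whether any logarithmic factor is necessary. We also leave open the optimal rate when $r$ grows with $k$, and when one call may project onto the intersection of several samples.

\begin{thebibliography}{99}
\small
\bibitem{ABRW} A. Agarwal, P. L. Bartlett, P. Ravikumar, M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inform. Theory} 58, 2012.
\bibitem{Arj} Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. \emph{NeurIPS}, 2017.
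\bibitem{ADJL} Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.
\bibitem{Ass} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris} 296, 1983.
\bibitem{AK} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{BT} A. Beck, M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. \emph{Oper. Res. Lett.} 42, 2014.
\bibitem{Bub} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{FANC} O. Fercoq, A. Alacaoglu, I. Necoara, V. Cevher. Almost surely constrained convex optimization. arXiv:1902.00126.
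\bibitem{Gar} D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.
\bibitem{HW} D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KBB} A. Kundu, F. Bach, C. Bhattacharyya. Convex optimization over intersection of simple sets: improved convergence rate guarantees via an exact penalty approach. arXiv:1710.06465.
\bibitem{NF} I. Necoara, O. Fercoq. Linear convergence of dual coordinate descent on non-polyhedral convex problems. arXiv:1911.06014.
\bibitem{NRP} I. Necoara, P. Richt\'arik, A. Patrascu. Randomized projection methods for convex feasibility problems: conditioning and convergence rates. arXiv:1801.04873.
\bibitem{Ned} A. Nedi\'c. Random algorithms for convex minimization problems. \emph{Math. Program.} 129, 2011.
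\bibitem{PI} A. Patrascu, P. Irofti. Stochastic proximal splitting algorithm for composite minimization. arXiv:1912.02039.
\bibitem{PN} A. Patrascu, I. Necoara. Nonasymptotic convergence of stochastic proximal point algorithms for constrained convex optimization. arXiv:1706.06297.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{ST} D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem{WB} M. Wang, D. P. Bertsekas. Stochastic first-order methods with random constraint projection. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{WCLG} M. Wang, Y. Chen, J. Liu, Y. Gu. Random multi-constraint projection: stochastic gradient methods for convex optimization with many constraints. arXiv:1511.03760.
\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
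\bibitem{WWSMS} B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
We show that a failure forces $s$ to have a large projection onto one of a few fixed subspaces of small dimension. By \eqref{incoh} and $3/D\le\rho$,
\begin{align}\label{gram}
|\ip{u_i}{u_j}-\delta_{ij}|\le2\rho\quad\forall i,j,\qquad\norm{u_j}\le2 .
\end{align}
Put $Q=3q\ge\dim W+1$.

\smallskip
\noindent\emph{A fixed space approximating all witnesses.} Call a possible value of $S$ \emph{bad} if the conclusion fails for it. For each of the finitely many bad values, choose one witness $\lambda$ and rescale it so that $\tau(\lambda)=1$. Every witness then satisfies
\[
\sum_j\min\{\lambda_j,1/h\}=1,\qquad\dist(U\lambda,W)\le1/D .
\]
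In particular, at most $h$ of its coordinates exceed $1/h$, and the others sum to at most $1$.

Choose witnesses $\lambda^1,\dots,\lambda^l$, with $l\le\dim W$, such that the vectors $\pi_W(U\lambda^a)$ form a basis of the span of all the $\pi_W(U\lambda)$ and have maximal volume among such bases. Let $M=\spn\{\lambda^1,\dots,\lambda^l\}$. This space is not random. By Cramer's rule, each witness $\lambda$ has coefficients $|c_a|\le1$ such that $\eta=\sum_ac_a\lambda^a\in M$ satisfies $\pi_W(U\eta)=\pi_W(U\lambda)$.

The difference $\chi=\lambda-\eta$ is a combination of at most $Q$ witnesses with coefficients in $[-1,1]$, and $\pi_W(U\chi)=0$. Therefore
\[
\norm{U\chi}\le Q/D,\qquad\norm{\chi}_1\le Qh\norm{\chi}_\infty+Q .
\]
By \eqref{gram},
\[
\norm{\chi}_\infty\le2\norm{U\chi}+2\rho\norm{\chi}_1\le4Q\rho+\frac{2Q}{h}\norm{\chi}_\infty .
\]
It follows that $\norm{\chi}_\infty\le8Q\rho\le1/(2h)$.

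\smallskip
\noindent\emph{Truncation.} Let $\chi'=(\lambda-1/h)_+-(\eta-1/h)_+$. If $\chi'_j\ne0$, then $\lambda_j>1/(2h)$, which holds for at most $2h$ indices. Also $|\chi'_j|\le|\chi_j|$, so $\norm{\chi'}_1\le16Q/h$. Define
\[
y=U\min\{\eta,1/h\}=U\min\{\lambda,1/h\}-U\chi+U\chi' .
\]
The vector $\min\{\lambda,1/h\}$ is a probability vector with coordinates at most $1/h$. Hence \eqref{gram} gives
\[
\norm{y}\le\sqrt{\frac1h+2\rho}+\frac QD+\frac{32Q}h\le\frac2{\sqrt h}.
\]

Suppose that $s$ produces a bad $S$ with witness $\lambda$. Then $S\ne\emptyset$, so $s$ is typical. Thus $\ip{s}{u_j}\ge\gamma-L^d/\sqrt D$ for $j\in S$, and $|\ip{s}{u_j}|\le2L^d$ for all $j$. Since $\lambda$ is supported on $S$,
\[
\ip{s}{y}\ge\gamma-\frac{L^d}{\sqrt D}-\frac{QL^d}{\sqrt D}-\frac{32QL^d}{h}\ge\frac\gamma2 .
\]

\smallskip
\noindent\emph{Union bound.} Let $I=\{j:\eta_j>1/h\}$. By (F4), at most $(2N+1)^Q\le e^{6L^4}$ sets $I$ occur as $\eta$ ranges over $M$. Let $V_I$ be the image under $U$ of the span of $\sum_{j\in I}e_j$ and of the vectors of $M$ with their coordinates in $I$ set to zero. Then $\dim V_I\le Q$ and $y\in V_I$. The last two displays give
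\[
\norm{\pi_{V_I}(s)}\ge\frac{\gamma\sqrt h}4=\frac{\gamma L^{5d}}4 .
\]
With $\alpha=2L^5$, the right-hand side exceeds $e\,\alpha^{d/2}\sqrt Q$ for large $L$. By \eqref{moment} and Markov's inequality, each fixed $I$ satisfies this inequality with probability at most $e^{-2L^5}$. So $S$ is bad with probability at most $e^{6L^4-2L^5}\le e^{-L^5}$.
\end{proof}

\end{document}
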